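# THE ATTAINABLE SUBSPACE AND THE PROPER PENALTY NORM FOR LINEAR TIME-INVARIANT RETARDED SYSTEMS WITH ARBITRARY POINT LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper deals with linear time-invariant retarded systems with finitely many point lags in the state and none in the control. The lags may be incommensurate. Let $n$ be the dimension of the system and $h$ its largest lag. For every horizon longer than $nh$, the terminal functions attainable by $L^q$ controls are described exactly, by finitely many differential-difference equations, scalar conditions and integrability conditions. For these horizons, and for all horizons when the control is scalar, a Hilbert norm is built from finitely many derivatives and shifts in which the subspace attainable by $L^2$ controls is closed. With this norm the method of multipliers converges linearly for the minimum energy problem. For spectrally controllable systems and horizons longer than $nh$, the rate is uniform in the mesh under an Euler discretization. Examples show that such a norm need not exist for a shorter horizon with two controls, or for a neutral system.

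## 0. INTRODUCTION

Kurcyusz [14] proved that the method of multipliers [10] [19], applied to a minimum norm problem with a linear constraint in Hilbert space, converges for all admissible data exactly when the constraint operator has closed range. He then solved two problems of steering a time-lag system to a terminal function. In each he chose a Sobolev norm in which the attainable subspace is closed, and this "proper" norm reduced the work several times. It is natural to ask whether every time-lag system has such a norm and how to find it. This amounts to asking which terminal functions are attainable and what it costs to attain them.

Most earlier work fixes the space and looks for the systems that fit it. The attainable subspace of a retarded system fills $W_1^2$ only if the control matrix has rank $n$, and its closedness in $W_1^2$ is also a restrictive condition, see [1] [15] [7]. Criteria are known for approximate controllability [17] [23], for null controllability [6] [18], and for exact controllability of classes of neutral and difference equations [20] [4] [5]. Minimum energy controls have been computed for scalar equations and special single-lag systems [2]. For commensurate lags the method of steps leads to an ordinary system, to which the structure algorithm [21] applies. Attainable sets of differential-difference systems were also studied by Jakubczyk [12]. I know that preprint only at second hand, and I claim no novelty for the existence of a proper norm when the lags are commensurate. To my knowledge, neither a description of the attainable subspace nor a proper norm has been given for general systems with incommensurate lags.

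Both are obtained here for all time-invariant retarded systems with point lags in the state. No rank, controllability or Diophantine assumption is needed. To a system with $m$ controls we attach numbers $\ell_1\le\dots\le\ell_m\le nh$ and a differential-difference operator, found by finitely many algebraic steps. This operator measures the least norm of a control whenever the horizon $T$ lies outside $(\ell_1,\ell_m)$ (Theorems 3.1 and 3.2). For $T>\ell_m$ it leads to an exact description of the attainable subspace (Theorem 3.3). For spectrally controllable systems and $T>nh$, the discretized method of multipliers then converges at a rate independent of the mesh (Theorem 4.1). The examples recover the norms of [14]. They also show that the restriction on $T$ and the restriction to retarded systems cannot be dropped.

The use of coprime factorizations to study reachability comes from [8] [23], and the normalization at infinity in Section 2 is modelled on the interactor of [22]. Lemma 2.1 is a variant of results in [3] [16]. The new step is to factor the transfer matrix over a valuation ring of forward shifts, and to show that for a retarded system the denominators admitted by this ring cause only compact errors.

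## 1. PRELIMINARIES

Consider the system

$$\dot x(t)=\sum_{j=0}^N A_jx(t-h_j)+Bu(t),\qquad 0=h_0<h_1<\dots<h_N=h,\tag{1.1}$$

where $N\ge1$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and the matrices are real and constant. Fix $1\le q\le\infty$. We write $W_k^q$ for the Sobolev space of order $k$. The letters $c,C$ denote positive constants, and $\asymp$ means equivalence up to such constants.

The final time is placed at $0$. A *control* is a function $u\in L^q$ with compact support in $(-\infty,0]$. Let $x$ be the solution of (1.1) on the whole line that vanishes near $-\infty$. We call $y(t)=x(t-h)$ the *response* and $Su=y|_{[0,h]}$ the *terminal function*. Let $S_T$ be the restriction of $S$ to $L^q(-T,0)$, and put

$$\mathcal A=\operatorname{im}S,\qquad \mathcal A_T=\operatorname{im}S_T,\qquad |\xi|_T=\inf\{\|u\|_q:\ S_Tu=\xi\}.$$

With this norm $\mathcal A_T$ is a Banach space, continuously embedded in $W_1^q(0,h)$.

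For $\xi\in C[0,h]$, let $\tilde\xi$ be its continuation to $[0,\infty)$ by the uncontrolled equation, and let $\Phi_t\xi=\tilde\xi(t+\cdot)|_{[0,h]}$. The following facts are standard [9]. The semigroup $\Phi_t$ is strongly continuous and is compact for $t\ge h$. The spectrum of its generator consists of the characteristic roots, and every right half-plane contains finitely many of them. If $\xi=Su$, then $\tilde\xi=y$ on $[0,\infty)$ and $\Phi_t\xi=S(u(\cdot+t))$.

A *finite norm* is a norm of the form

$$\|\xi\|_P^2=\|\xi\|^2_{W_1^2}+\sum_{i=1}^r\int_{I_i}\Big|\sum_{k,\gamma}c_{ik\gamma}\,\xi^{(k)}(t+\gamma)\Big|^2dt .\tag{1.2}$$

Here all sums are finite, the $c_{ik\gamma}$ are constant rows, and the $I_i$ are open intervals with $I_i+\gamma\subset(0,h)$ whenever $c_{ik\gamma}\neq0$. Derivatives are taken in the sense of distributions. The functions $\xi\in W_1^2$ for which every inner sum lies in $L^2(I_i)$ form a Hilbert space $P$. The norm is *proper* for the horizon $T$ if $S_T$ maps $L^2(-T,0)$ continuously onto a closed subspace of $P$. Equivalently, $\|\xi\|_P\asymp|\xi|_T$ on $\mathcal A_T$, with $q=2$.

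We now introduce the operators to be used. Let $s=d/dt$ and $(\sigma^\gamma f)(t)=f(t+\gamma)$. Let $\Gamma$ be the additive group generated by the lags. Denote by $E$ the ring of finite real sums $\sum c_\gamma\sigma^\gamma$ with $\gamma\in\Gamma$, $\gamma\ge0$, and put $R=E[s]$. Elements of $R$ contain only forward shifts, so they act on distributions on $(0,\infty)$. For $g\in R$, the entire function $\hat g(z)$ is obtained by substituting $z$ for $s$ and $e^{\gamma z}$ for $\sigma^\gamma$.

Put $a=nh$. Call $\varepsilon\in E$ *regular* if its constant term is nonzero. A truncated geometric series gives, for each regular $\varepsilon$, a regular $\varepsilon'$ with

$$\varepsilon\varepsilon'\in1+\sigma^aE.\tag{1.3}$$

The response satisfies $\Delta y=Bu$, where $\Delta=\sigma^hsI-\sum_jA_j\sigma^{h-h_j}$. Define

$$\delta=\det\Delta=\sigma^as^n+(\text{lower powers of }s),\qquad M=(\operatorname{adj}\Delta)B,\qquad H=\Delta^{-1}B=M/\delta .$$

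All exponents of $\sigma$ in $\delta$ lie in $[0,a]$. Hence $\delta w=u$ is a retarded equation and has a unique solution $w$ vanishing near $-\infty$. Since $\Delta M=\delta B$, we have $y=Mw$. By Gronwall's inequality there is $\lambda>0$ such that for every bounded interval $I$

$$\|w\|_{W_n^q(I)}\le C_I\|e^{\lambda|t|}u\|_q.\tag{1.4}$$

Call a matrix $\Theta$ over $R$ with $m$ rows a *null matrix* if $H\Theta$ also has entries in $R$. An example is $\delta I$. Suppose $\Theta$ is a null matrix of degree $k$ in $s$, and $\varphi\in W_k^q(\mathbb R)$ has compact support in $(-\infty,0]$. Then the control $\Theta\varphi$ has the response $(H\Theta)\varphi$, and therefore

$$S(\Theta\varphi)=0.\tag{1.5}$$

The next lemma is of a familiar Cayley–Hamilton type (compare [1] [5]).

**Lemma 1.1**

If $T>a$, then $\mathcal A_T=\mathcal A$, and $|Su|_T\le C\|e^{\lambda|t|}u\|_q$ for every control $u$.

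*Proof.* Take a smooth $\chi$ equal to $0$ on $(-\infty,-(T-a)/2]$ and to $1$ on $[0,\infty)$. The function $\delta(\chi w)$ is supported in $[-T,0]$. Its response $M(\chi w)$ equals $y$ on $(0,\infty)$, and its norm is estimated by (1.4). ∎

## 2. FACTORIZATION OF THE TRANSFER MATRIX

Let $F$ be the field of fractions of $E$. For nonzero $f\in E$ let $\nu(f)$ be the least exponent in $f$, and put $\nu(f/g)=\nu(f)-\nu(g)$ and $\nu(0)=+\infty$. This is a valuation on $F$. Its valuation ring is

$$V=\{f\in F:\ \nu(f)\ge0\}=\{f/\varepsilon:\ f\in E,\ \varepsilon\text{ regular}\}.$$

Every element of $V$ is a real number plus an element of positive valuation. We shall work in the ring

$$\mathcal B=\{f/\pi:\ f\in V[s],\ 0\ne\pi\in\mathbb R[s]\}.$$

An element of $\mathcal B$ expands in decreasing powers of $s$ with coefficients in $V$. The symbol $O(1/s)$ stands for a matrix over $F(s)$ whose entries have negative degree. In particular, $H=O(1/s)$.

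**Lemma 2.1** (compare [3] [16])

Every finitely generated ideal of $\mathcal B$ is principal.

*Proof.* It suffices to treat two nonzero generators $f,g\in V[s]$. Write $f=df_1$ and $g=dg_1$ with $f_1,g_1$ coprime in $F[s]$. Scale $d$ so that the least valuation of the coefficients of $f_1$ and $g_1$ is $0$. Suppose that it is attained in $f_1$.

Let $\mathfrak a$ be the ideal of $V[s]$ generated by $f_1,g_1$. Euclid's algorithm in $F[s]$ shows that $\sigma^b\in\mathfrak a$ for some $b\ge0$. Write $f_1=f_0+f_+$, where $0\ne f_0\in\mathbb R[s]$ and all coefficients of $f_+$ have positive valuation. For large $r$ we have $f_+^r\in\sigma^bV[s]$, so $f_0^r=(f_1-f_+)^r\in\mathfrak a$. Since $f_0$ is a unit of $\mathcal B$, we get $f\mathcal B+g\mathcal B=d\mathcal B$. ∎

**Theorem 2.1**

There are numbers $\ell_1\le\dots\le\ell_m$ in $\Gamma\cap[0,a]$ and a matrix $U\in E^{m\times m}$ with regular determinant such that, with $D=\operatorname{diag}(\sigma^{\ell_i})$, the following hold.

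(a) For some $\Lambda\in R^{m\times n}$ and $Y\in R^{m\times m}$,
$$\Lambda H+Y=D^{-1}U+O(1/s).$$

(b) There is an $m\times m$ null matrix $\Theta=s^kU'D+(\text{lower powers of }s)$, where $U'\in E^{m\times m}$ and $U'U=(1+\sigma^a\beta)I$ with $\beta\in E$.

(c) With $\Xi=H\Theta$, there are matrices $X,X'$ over $R$, a monic real polynomial $\pi(s)$ and a regular $\varepsilon$ such that
$$X\Xi+X'\Theta=\pi\varepsilon I.$$

*Proof.* The rows of $H$ and of the $m\times m$ unit matrix generate a torsion-free $\mathcal B$-module of rank $m$. By Lemma 2.1, $\mathcal B$ is a Bézout domain, so this finitely generated module is free. Write a basis as the rows of a matrix $\Theta_1^{-1}$. Then

$$\Theta_1\text{ and }H\Theta_1\text{ are matrices over }\mathcal B,\qquad \Theta_1^{-1}=X_1H+X_1'\ \text{ with }X_1,X_1'\text{ over }\mathcal B.\tag{2.1}$$

Property (2.1) survives multiplication of $\Theta_1$ on the right by an element of $GL_m(\mathcal B)$.

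Since $s$ is a unit of $\mathcal B$, we may assume that $\Theta_1=\Theta_0+O(1/s)$ with $\Theta_0\in V^{m\times m}$. Suppose $\Theta_0$ is singular. Then $\Theta_0b=0$ for some $b\in V^m$ with an entry $b_j=1$. Replace the $j$-th column of $\Theta_1$ by $s\Theta_1b$. This operation is invertible over $\mathcal B$, keeps all entries of degree at most $0$, and raises the degree of $\det\Theta_1$ by one. That degree cannot exceed $0$, so after finitely many steps $\Theta_0$ is nonsingular.

Gaussian elimination, always pivoting on an entry of least valuation, gives $\Theta_0=U_1^{-1}DQ$. Here $U_1,Q\in GL_m(V)$ and $D=\operatorname{diag}(\sigma^{\ell_i})$ with $0\le\ell_1\le\dots\le\ell_m$. Replacing $\Theta_1$ by $\Theta_1Q^{-1}$, we obtain

$$\Theta_1=U_1^{-1}D+O(1/s),\qquad X_1H+X_1'=D^{-1}U_1+O(1/s).$$

The second relation stays true when $X_1,X_1'$ are replaced by their polynomial parts. Multiply it then by a regular common denominator $\varepsilon_1$ of these polynomial parts and of $U_1$. This gives (a), with $U=\varepsilon_1U_1$.

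The coefficient of $s^n$ in $\Lambda M+\delta Y$ is $\sigma^aD^{-1}U$, and its entries lie in $E$. Since $U\in GL_m(V)$, it follows that $\ell_m\le a$.

Choose a monic $\pi_1\in\mathbb R[s]$ and a regular $\varepsilon_2$ such that $\Theta=\pi_1\varepsilon_2\Theta_1$ and $H\Theta$ are matrices over $R$ and $U'=\varepsilon_2U_1^{-1}$ is a matrix over $E$. By (1.3) we may also arrange that $\varepsilon_1\varepsilon_2\in1+\sigma^aE$. This gives (b).

Finally, $X_1H\Theta+X_1'\Theta=\pi_1\varepsilon_2I$. Clearing the denominators of $X_1,X_1'$ gives (c). ∎

The construction takes finitely many exact arithmetic operations and comparisons of exponents. From now on its outcome is fixed.

## 3. THE ATTAINABLE SUBSPACE AND THE PROPER NORM

Let $\Lambda_i$ be the $i$-th row of $\Lambda$. Define

$$L\xi=\big(\Lambda_i\tilde\xi\,|_{(0,\ell_i)}\big)_{i=1}^m,\qquad \mathcal L=\prod_{i=1}^mL^q(0,\ell_i).$$

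**Theorem 3.1**

Let $1\le q\le\infty$, $T>0$ and $T\notin(\ell_1,\ell_m)$. Then

$$c\,|\xi|_T\le\|\xi\|_q+\|L\xi\|_{\mathcal L}\le C\,|\xi|_T\qquad\forall\,\xi\in\mathcal A_T .\tag{3.1}$$

If $T\ge\ell_m$, then $L:\mathcal A_T\to\mathcal L$ is a Fredholm operator. If $T>\ell_m$, then $\mathcal A_T=\mathcal A$.

*Proof.*

*Step 1: the upper bound.* By (a), the matrix $W=\Lambda M+\delta Y-\delta D^{-1}U$ is a polynomial in $s$ of degree less than $n$. Its coefficients are finite sums of shifts. Applying it to $w$, and noting that $Yu=0$ on $(0,\infty)$, we get

$$\Lambda_iy(t)=(Uu)_i(t-\ell_i)+(Ww)_i(t),\qquad t>0.\tag{3.2}$$

Let $I$ be a bounded interval. By (1.4), the map $u\mapsto Ww$ is bounded from $L^q(-T,0)$ into $W_1^q(I)$, and hence compact into $L^q(I)$. The right inequality in (3.1) follows, for every $T$.

*Step 2: the lower bound for $T>a$.* Let $u\in L^q(-T,0)$. Let $f_i$ equal $(Uu)_i$ on $(-\ell_i,0)$ and $0$ elsewhere, and put

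$$\varphi=D^{-1}(Uu-f),\qquad\psi=-\beta u .$$

Both functions are supported in an interval $[-b,0]$ independent of $u$. By (b),

$$u=U'f+U'D\varphi+\sigma^a\psi .$$

Let $J\varphi(t)=\int_0^t\varphi$. Take a smooth $\chi$ equal to $1$ on $[-b-1,\infty)$ and to $0$ near $-\infty$, and set

$$u^0=\Theta(\chi J^k\varphi)+\delta(\chi J^n\psi).$$

Then $Su^0=0$ by (1.5). The leading coefficients of $\Theta$ and $\delta$ are $U'D$ and $\sigma^a$. Leibniz's rule therefore gives $u^0=U'D\varphi+\sigma^a\psi+r$, where $r$ is supported in a fixed bounded interval and $\|r\|_{W_1^q}\le C\|u\|_q$. Thus

$$u'=u-u^0=U'f-r\quad\text{satisfies}\quad Su'=Su.\tag{3.3}$$

Suppose that the left inequality in (3.1) fails. Then there are $\xi_j=S_Tu_j$ with

$$|\xi_j|_T=1,\qquad \|u_j\|_q\le2,\qquad \|\xi_j\|_q+\|L\xi_j\|_{\mathcal L}\to0 .$$

By (3.2), $f_i(t-\ell_i)=(L\xi)_i(t)-(Ww)_i(t)$ on $(0,\ell_i)$. Hence the functions $f$ belonging to the $u_j$ converge in $L^q$ along a subsequence. So do the functions $r$, by compact embedding. Consequently $u_j'\to u'_\infty$ in $L^q$, with supports in a fixed interval, and $Su'_\infty=\lim\xi_j=0$. Lemma 1.1 now gives

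$$1=|\xi_j|_T=|S(u_j'-u'_\infty)|_T\to0,$$

a contradiction.

The embedding of $\mathcal A_T$ in $L^q(0,h)$ is compact. So (3.1) also shows that the kernel of $L$ in $\mathcal A$ has finite dimension.

*Step 3: the other horizons.* The operator $u\mapsto(Uu)|_{(-T,0)}$ is invertible on $L^q(-T,0)$. Indeed, the constant term of $U$ is an invertible matrix, and any finite matrix combination of strictly forward shifts is nilpotent on this space. By (3.2), up to a translation of the intervals, $LS_T$ is a compact perturbation of

$$u\mapsto\big((Uu)_i|_{(-\ell_i,0)}\big)_{i=1}^m.\tag{3.4}$$

If $T\le\ell_1$, the operator (3.4) is bounded below. Then $u\mapsto(S_Tu,LS_Tu)\in L^q\times\mathcal L$ is a compact perturbation of an operator bounded below, so it has closed range. Its kernel is $\ker S_T$, and (3.1) follows.

If $T\ge\ell_m$, the operator (3.4) is onto, so $L\mathcal A_T$ has finite codimension in $\mathcal L$. Together with the end of Step 2, this shows that $L$ is Fredholm on $\mathcal A_T$ and that $\mathcal A_T$ has finite codimension in $\mathcal A=\mathcal A_{a+1}$. The range of a bounded operator is closed when its codimension is finite. By the open mapping theorem, $|\cdot|_T\asymp|\cdot|_{a+1}$ on $\mathcal A_T$, and (3.1) follows from Step 2.

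Finally, let $T>\ell_m$. The codimension of $\mathcal A_t$ in $\mathcal A$ is an integer for every $t>\ell_m$. Hence $\mathcal A_{T_1}=\mathcal A_{T_2}$ for some $\ell_m<T_1<T_2\le T$. Since $\mathcal A_{T_i+t}=\Phi_t\mathcal A_{T_i}+\mathcal A_t$, we get $\mathcal A_{T_1+t}=\mathcal A_{T_2+t}$ for all $t>0$. Iterating gives $\mathcal A_{T_1}=\mathcal A$. ∎

The continuation $\tilde\xi$ can be eliminated from (3.1).

**Theorem 3.2**

Every system (1.1) has a finite norm which is proper for all positive $T\notin(\ell_1,\ell_m)$. In particular, this norm is proper for all $T\ge nh$, and for all $T>0$ if $m=1$.

*Proof.* The expression $\Lambda_i\tilde\xi$ is a finite sum of terms $c\,\tilde\xi^{(k)}(t+\gamma)$ with constant rows $c$. Divide $(0,\ell_i)$ at the points where an argument $t+\gamma$ equals $h$. On a piece where $t+\gamma>h$ and $k\ge1$, replace the term by

$$\sum_jcA_j\tilde\xi^{(k-1)}(t+\gamma-h_j).$$

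The new arguments are still positive. Repeat this procedure. It stops, because each substitution lowers the order.

On each of the resulting finitely many intervals, $\Lambda_i\tilde\xi$ is an expression in $\xi$ of the kind allowed in (1.2), plus a combination of undifferentiated values of $\tilde\xi$. That combination is bounded by $C\|\xi\|_{W_1^2}$. Form (1.2) from the expressions in $\xi$. On $\mathcal A_T$ we then have

$$\|\xi\|_P\asymp\|\xi\|_{W_1^2}+\|L\xi\|_{\mathcal L}\asymp|\xi|_T,$$

by (3.1) and the estimate $\|\xi\|_{W_1^2}\le C|\xi|_T$. ∎

It remains to say which functions are attainable. Let $Z$ be the set of characteristic roots at which $\pi(z)\hat\varepsilon(z)=0$. Since $\varepsilon$ is regular, $\hat\varepsilon$ has no zeros in some left half-plane, so $Z$ is finite. Let $\Pi$ be the spectral projection of the generator of $\Phi_t$ corresponding to $Z$. It has finite rank. The space $\Pi\mathcal A$ is the controllable subspace of the ordinary system obtained by projecting (1.1).

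**Theorem 3.3**

Let $1\le q\le\infty$ and $T>\ell_m$. A function $\xi\in C[0,h]$ belongs to $\mathcal A_T$ if and only if

(i) $\Theta X\tilde\xi=0$ and $\Xi X\tilde\xi=\pi\varepsilon\tilde\xi$ on $(0,\infty)$, in the sense of distributions;

(ii) $\Pi\xi\in\Pi\mathcal A$;

(iii) $\Lambda_i\tilde\xi\in L^q(0,\ell_i+\eta)$ for $i=1,\dots,m$ and some $\eta>0$.

Conditions (i) and (ii) alone describe the closure $\bar{\mathcal A}$ of $\mathcal A$ in $C[0,h]$.

*Proof.*

*Necessity.* By (c), $XH+X'=\pi\varepsilon\Theta^{-1}$. Multiply on the left by $\delta\Theta$ or by $\delta\Xi$, and apply the result to $w$. This gives

$$\Theta(Xy+X'u)=\pi\varepsilon u,\qquad\Xi(Xy+X'u)=\pi\varepsilon y.\tag{3.5}$$

Restriction to $(0,\infty)$ gives (i). Condition (ii) is evident, and (iii) follows from (3.2). Conditions (i) and (ii) pass to uniform limits.

*Sufficiency.* For $\rho\in C_c^\infty(0,\infty)$ put $\xi_\rho=\int\rho(t)\Phi_t\xi\,dt$. Its continuation is $\int\rho(r)\tilde\xi(\cdot+r)\,dr$, which is smooth on $[0,\infty)$. We write $\rho\to0$ when $\rho\ge0$, $\int\rho=1$ and the supports shrink to $0$. In that case $\xi_\rho\to\xi$ uniformly.

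We first show that (i) and (ii) imply $\xi\in\bar{\mathcal A}$. Let $\mathcal K\supset\bar{\mathcal A}$ be the closed subspace defined by (i). Both spaces are invariant under $\Phi_t$.

Let $\xi\in\mathcal K$. Extend $X\tilde\xi_\rho$ from $[0,\infty)$ to a smooth function $\omega$ on the line that vanishes near $-\infty$. By (i), $\Theta\omega$ is a control, and its response $\Xi\omega$ equals $\pi\varepsilon\tilde\xi_\rho$ on $(0,\infty)$. Hence

$$(\pi\varepsilon\tilde\xi_\rho)|_{[0,h]}\in\mathcal A.\tag{3.6}$$

Pass to the complexified quotient $\mathcal K/\bar{\mathcal A}$. Denote the induced semigroup again by $\Phi_t$ and its generator by $G$. Let $\varepsilon(\Phi)$ be obtained from $\varepsilon$ by substituting $\Phi_\gamma$ for $\sigma^\gamma$. By (3.6),

$$\pi(G)\,\varepsilon(\Phi)[\xi_\rho]=0 .$$

So $f(t)=\Phi_t\varepsilon(\Phi)[\xi_\rho]$ solves $\pi(d/dt)f=0$. Put $p(\zeta)=\prod_j(\zeta-e^{hz_j})$, where $z_j$ are the roots of $\pi$ counted with multiplicity. Every solution of this equation is annihilated by $p(\sigma^h)$. Letting $\rho\to0$, we obtain

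$$p(\Phi_h)\,\varepsilon(\Phi)=0\quad\text{on }\mathcal K/\bar{\mathcal A}.$$

The left side is a nonzero multiple of the identity plus a finite combination of operators $\Phi_\gamma$ with $\gamma>0$. Some power of such a combination is compact. Hence the identity is compact, and the quotient has finite dimension. It follows that $\pi(G)\varepsilon(\Phi)=0$, so each eigenvalue of $G$ is a zero of $\pi\hat\varepsilon$.

The resolvent of the generator on $C[0,h]$ leaves $\mathcal K$ and $\bar{\mathcal A}$ invariant. For large $\operatorname{Re}z$ this follows from the Laplace integral, and it extends analytically to the whole resolvent set, which is connected. Thus the eigenvalues of $G$ are characteristic roots. They therefore lie in $Z$, and $\Pi$ induces the identity on the quotient. So $\xi-\Pi\xi\in\bar{\mathcal A}$. Under (ii) we also have $\Pi\xi\in\Pi\mathcal A\subset\bar{\mathcal A}$, and so $\xi\in\bar{\mathcal A}$.

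Now let $\xi\in\bar{\mathcal A}$ satisfy (iii). For fixed $\rho$, the map $\xi\mapsto\xi_\rho$ takes $\mathcal A$ into itself. It is continuous from the uniform norm to the norm $\|\cdot\|_q+\|L\cdot\|_{\mathcal L}$. By Theorem 3.1, $\mathcal A=\mathcal A_T$ is complete in the latter norm. Hence $\xi_\rho\in\mathcal A_T$.

Let $\rho\to0$. If $q<\infty$, then (iii) gives $L\xi_\rho\to L\xi$ in $\mathcal L$, and $\xi\in\mathcal A_T$ by completeness. If $q=\infty$, then $L\xi_\rho$ stays bounded, so the $\xi_\rho$ are attained by uniformly bounded controls on $(-T,0)$. A weak $L^2$ limit of these controls is bounded and attains $\xi$. ∎

Let $d$ be the degree of $\Lambda$ in $s$. Theorem 3.3 shows that every $\xi\in\bar{\mathcal A}$ with $\tilde\xi\in C^d[0,\infty)$ is exactly attainable in any time $T>\ell_m$. Thus the loss of derivatives is finite, however well the ratios of the lags are approximated by rationals.

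## 4. THE SHIFTED PENALTY METHOD AND ITS DISCRETIZATION

In this section and the next, $q=2$. Consider the problem

$$\text{minimize }\|u\|^2\quad\text{subject to}\quad S_Tu=p_0,\qquad p_0\in\mathcal A_T.\tag{4.1}$$

The shifted penalty method (method of multipliers) starts from $\varrho>0$ and $v_1\in\operatorname{im}S_T$. At step $k$ it finds the minimizer $u_k$ of $\|u\|^2+\varrho\|S_Tu-v_k\|_P^2$ and sets $v_{k+1}=v_k+p_0-S_Tu_k$.

Theorem 4.1 of [14], with the constant found in its proof, applies to any bounded operator between Hilbert spaces. It says that if $\|S_Tu\|_P\ge c\operatorname{dist}(u,\ker S_T)$ for all $u$, then

$$\|S_Tu_{k+1}-p_0\|_P\le\frac1{1+\varrho c^2}\,\|S_Tu_k-p_0\|_P.\tag{4.2}$$

The $u_k$ and the solution of (4.1) are orthogonal to $\ker S_T$, so the controls converge at the same rate. By Theorem 3.2, every system (1.1) has a finite norm for which (4.2) holds whenever $T\notin(\ell_1,\ell_m)$.

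In computations (4.1) is replaced by a finite-dimensional problem. Its range is always closed, but the constant $c$ may tend to zero with the mesh. We shall show that this does not happen for the norm in (3.1), provided the system is spectrally controllable:

$$\operatorname{rank}\Big[zI-\sum_jA_je^{-zh_j},\ B\Big]=n\qquad\forall\,z\in\mathbb C.\tag{4.3}$$

Fix a basis of the free abelian group $\Gamma$. For a mesh $\tau>0$, round each basis element to a nearest multiple of $\tau$, and extend this additively to a map $\gamma\mapsto\gamma_\tau$. Then $\gamma_\tau\to\gamma$ as $\tau\to0$. If the lags are rationally independent, one may simply round each of them. If they all lie on the grid, they are unchanged.

A *grid function* is a function constant on every cell $[k\tau,(k+1)\tau)$. The substitution

$$s\mapsto s_\tau=(\sigma^\tau-1)/\tau,\qquad\sigma^\gamma\mapsto\sigma^{\gamma_\tau}$$

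is a ring homomorphism $g\mapsto g_\tau$, so it preserves all our polynomial identities. For fixed $g\in R$ and small $\tau$, the operator $g_\tau$ contains only forward shifts.

The equation $\Delta_\tau y=Bu$ is Euler's scheme for (1.1). The discrete terminal function is $S^\tau u=y|_{[0,h_\tau+\tau)}$, and it determines $y$ on $(0,\infty)$. We give it the norm

$$\|S^\tau u\|_\tau^2=\int_0^{h_\tau+\tau}|y|^2dt+\sum_{i=1}^m\int_0^{(\ell_i)_\tau}|(\Lambda_i)_\tau\,y|^2dt .$$

Its evaluation takes $O(1/\tau)$ operations, as does one run of the scheme. Let $S_T^\tau$ be the restriction of $S^\tau$ to grid controls vanishing outside $[-T,0]$.

**Lemma 4.1**

Assume (4.3). Let $u$ be a control with $Su=0$, and let $\lambda,\eta>0$. Then there are a null matrix $\Theta'$ and a vector function $\varphi\in C_c^\infty(-\infty,0)$ such that $\|e^{\lambda|t|}(u-\Theta'\varphi)\|_2<\eta$.

*Proof.* The pair $\zeta=(y,u)$ has compact support in $(-\infty,0]$. Call $g\in R$ *good* if $gu=\Theta_g\zeta$ for some null matrix $\Theta_g$. By (3.5), $\pi\varepsilon$ is good.

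Every $n\times n$ minor $\mu$ of $[\Delta,-B]$ is good, and in particular $\delta$ is. To see this, permute the columns so that the equation reads $K_1\zeta_1+K_2\zeta_2=0$ with $\mu=\det K_1$. The matrix

$$\Omega=\begin{pmatrix}0&-(\operatorname{adj}K_1)K_2\\0&\mu I\end{pmatrix}$$

satisfies $[K_1,K_2]\Omega=0$ and $\Omega\zeta=\mu\zeta$. Its rows corresponding to $u$ give the required null matrix.

Let $\mathcal M$ be the convolution algebra of complex measures on $(-\infty,0]$ with finite variation in the weight $e^{\lambda|t|}$. It contains $E$. Let $\mathcal M_1$ be the Banach subalgebra spanned by the unit and the absolutely continuous measures. The characters of $\mathcal M_1$ are the Laplace transforms at points $z$ with $\operatorname{Re}z\le\lambda$, together with the mass at $0$.

Let $\kappa(t)=-e^{(\lambda+1)t}$ for $t<0$ and $\kappa(t)=0$ for $t>0$. Suppose $g\in R$ has degree at most $r$. Then $g\kappa^{*r}$ belongs to $\mathcal M$ and has the transform $\hat g(z)/(z-\lambda-1)^r$. It differs from the coefficient of $s^r$ in $g$ by an absolutely continuous measure.

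Let $\mathcal I$ be the ideal of $\mathcal M$ generated by these elements with $g$ good. Modulo absolutely continuous measures it contains $\varepsilon$ and $\sigma^a$, and hence, by (1.3), the unit. So $\mathcal I\cap\mathcal M_1$ has an element with mass $1$ at $0$. It also contains the measures $\mu\kappa^{*(n+1)}$, whose transforms have no common zero by (4.3). Thus no character annihilates $\mathcal I\cap\mathcal M_1$, and this ideal contains the unit. In other words,

$$1=\sum_g g\,m_g$$

in the sense of distributions, with finitely many good $g$ and with $m_g\in\mathcal M$.

Choose $\rho\in C_c^\infty(-\infty,0)$ such that $\rho*u$ is close to $u$ in the weighted norm. We have $\rho*u=\sum_gm_g*(g\rho)*u$. Replace each $m_g$ by its restriction $m_g'$ to a long bounded interval. By Young's inequality the sum changes arbitrarily little in the weighted norm. It becomes

$$\sum_g\Theta_g(m_g'*\rho*\zeta),$$

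and the functions in parentheses belong to $C_c^\infty(-\infty,0)$. Take real parts, and let $\Theta'$ consist of the matrices $\Theta_g$ placed side by side. ∎

**Theorem 4.1**

Assume (4.3) and $T>nh$. There are $\tau_0,c,C>0$ such that for all $\tau<\tau_0$ and all grid controls $u$ vanishing outside $[-T,0]$,

$$c\operatorname{dist}(u,\ker S_T^\tau)\le\|S_T^\tau u\|_\tau\le C\|u\|_2 .\tag{4.4}$$

Consequently, for data $p_0,v_1\in\operatorname{im}S_T^\tau$, the discretized method satisfies (4.2) with $c$ independent of $\tau$. Each of its inner minimization problems has condition number at most $1+\varrho C^2$.

*Proof.* The equation $\delta_\tau w=u$ is an explicit Euler scheme for $(w,s_\tau w,\dots,s_\tau^{n-1}w)$, and $y=M_\tau w$. The discrete Gronwall inequality gives (1.4), with difference quotients in place of derivatives. After enlarging $\lambda$, its constants are independent of small $\tau$. Identity (3.2) holds for the discretized operators, and the right inequality in (4.4) follows.

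For any grid control $u$, let $d_\tau(u)$ be the least norm of a grid control in $[-T,0]$ with the same discrete terminal function. Repeat the proof of Lemma 1.1, sampling $\chi$ on the grid and using the rule $s_\tau(\chi w)=(\sigma^\tau\chi)s_\tau w+(s_\tau\chi)w$. For all small $\tau$ this gives

$$d_\tau(u)\le C\|e^{\lambda|t|}u\|_2.\tag{4.5}$$

Suppose that the left inequality in (4.4) fails for every choice of $c$ and $\tau_0$. Then there are $\tau_j\to0$ and grid controls $u_j$ in $[-T,0]$ with

$$\|u_j\|_2=d_{\tau_j}(u_j)=1,\qquad\|S^{\tau_j}u_j\|_{\tau_j}\to0 .$$

Carry out the construction leading to (3.3) with the discretized operators. In place of $J$ use $J_\tau\varphi=-\tau\sum_{i\ge0}\sigma^{i\tau}\varphi$, which satisfies $s_\tau J_\tau\varphi=\varphi$. We obtain grid controls $u_j'=U'_{\tau_j}f^j-r^j$ with the same terminal functions as $u_j$ and with supports in a fixed interval.

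The functions $r^j$ and $W_{\tau_j}w_j$ are bounded in $L^2$ on bounded intervals, and so are their first difference quotients. They therefore have uniformly bounded variation there, and they converge in $L^2$ along a subsequence. By the discrete form of (3.2) and the continuity of translation in $L^2$, the $f^j$ converge as well. Hence $u_j'\to u'$ in $L^2$.

The same compactness applies to the discrete responses of $u_j'$. Testing the scheme against smooth functions shows that any limit of these responses solves $\Delta y=Bu'$. Such a limit vanishes near $-\infty$ and on $(0,h)$. Thus $Su'=0$.

Apply Lemma 4.1 to $u'$. Let $\varphi_j$ be $\varphi$ sampled on the $j$-th grid, and put $u_j''=\Theta'_{\tau_j}\varphi_j$. The discrete response of $u_j''$ is $(H\Theta')_{\tau_j}\varphi_j$, which vanishes on $(0,\infty)$ for large $j$. Moreover, $u_j''\to\Theta'\varphi$ uniformly, with supports in a fixed interval. By (4.5),

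$$1=\limsup_j d_{\tau_j}(u_j'-u_j'')\le C\|e^{\lambda|t|}(u'-\Theta'\varphi)\|_2\le C\eta .$$

Since $\eta$ is arbitrary, this is a contradiction, and (4.4) is proved.

The remaining assertions follow from (4.2) and from the fact that the spectrum of $I+\varrho(S_T^\tau)^*S_T^\tau$ lies in $[1,1+\varrho C^2]$. ∎

## 5. EXAMPLES

In all examples $h=1$, we write $\sigma=\sigma^1$, and $\alpha\in(0,1)$ is irrational. The proofs of Theorems 3.1, 3.2 and 4.1 apply to any data satisfying (a) and (b), so it suffices to exhibit such data.

**Example 1** (the two problems of [14])

For $\dot x(t)=-x(t-1)+u(t)$, a problem going back to [11], we have $H=1/(\sigma s+1)$. One may take $\Lambda=s$, $\Theta=\sigma s+1$, $U=1$ and $\ell_1=1$. The resulting norm is equivalent to that of $W_1^2$.

For $\dot x_1=u$, $\dot x_2(t)=x_1(t-1)$ we have $H=(\sigma^{-1}s^{-1},\sigma^{-2}s^{-2})^\top$. One may take $\Lambda=(0,s^2)$, $\Theta=\sigma^2s^2$, $U=1$ and $\ell_1=2$. Then $\Lambda\tilde\xi$ equals $\ddot\xi_2(t)$ on $(0,1)$ and $\dot\xi_1(t-1)$ on $(1,2)$. The resulting norm is equivalent to that of $W_1^2\times W_2^2$.

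These are the norms found effective in [14]. Both systems satisfy (4.3).

**Example 2** (a norm containing shifts)

Let
$$\dot x_1=u,\qquad\dot x_2(t)=x_1(t-1),\qquad\dot x_3(t)=x_1(t-\alpha)+x_2(t-1).$$

The third entry of $H$ is $\sigma^{-1-\alpha}s^{-2}+\sigma^{-3}s^{-3}$. One may take $\Lambda=s^3(0,-\sigma^{1-\alpha},1)$, $\Theta=\sigma^3s^3$, $U=1$ and $\ell_1=3$. Up to equivalence, Theorem 3.2 gives the following norm, proper for every $T>0$:

$$\|\xi\|_P^2=\|\xi\|_{W_1^2}^2+\|\xi_2''\|_2^2+\int_0^\alpha|\xi_3'''(t)-\xi_2'''(t+1-\alpha)|^2dt+\int_\alpha^1|\xi_3'''(t)-\xi_1''(t-\alpha)|^2dt .$$

For $T\ge3$, no product of Sobolev norms of the three components is proper. Indeed, $\xi_3''$ contains the term $u(t-1-\alpha)$, so continuity of $S_T$ allows at most two derivatives of $\xi_3$. On the other hand, for $\varphi\in C_c^\infty(0,1)$ the control $\varphi'''(t+3)$ attains $\xi=(0,0,\varphi)$, and $|\xi|_T\asymp\|\varphi'''\|_2$.

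The last two examples rest on an irrational rotation, a device also used for difference equations in [4]. For $\psi$ on $(0,1)$ put

$$\mathcal R\psi(t)=\psi\big((t-\alpha)\bmod1\big)-\psi(t),\qquad\mathcal D=C_c^\infty\big((0,1)\setminus\{1-\alpha\}\big).$$

The operator $\mathcal R$ maps $\mathcal D$ into $C_c^\infty(0,1)$. Fourier series show that in $L^2$ its kernel consists of the constants and its range is dense in the functions of mean zero.

**Lemma 5.1**

Let $d\ge1$ be an integer. No finite norm on scalar functions satisfies $\|\mathcal R\psi\|_P\asymp\|\psi^{(d)}\|_2$ on $\mathcal D$.

*Proof.* Suppose that such a norm exists. The equivalence extends to complex $\psi$. Regard the $W_1^2$ part of (1.2) as two more integrals of the same kind, collect like terms, and let $k$ be the highest order present. Keep only the terms of order $k$ and erase their differentiation signs. This defines a seminorm $\mathcal N$ which is continuous on $L^2$.

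By Dirichlet's theorem there is a sequence $\omega\to\infty$ along which $e^{i\omega\gamma}\to1$ for $\gamma=1$, for $\gamma=\alpha$, and for all shifts in the norm. Let $\psi\in\mathcal D$ and $\psi_\omega=e^{i\omega t}\psi$. Then

$$\omega^{-k}\|\mathcal R\psi_\omega\|_P\to\mathcal N(\mathcal R\psi),\qquad\omega^{-d}\|\psi_\omega^{(d)}\|_2\to\|\psi\|_2 .$$

If $k\le d$, it follows that $\|\psi\|_2\le C\|\mathcal R\psi\|_2$ on $\mathcal D$, and hence on $L^2$. This is false for $\psi=1$.

If $k>d$, then $\mathcal N$ vanishes on $\mathcal R\mathcal D$, and hence on all functions of mean zero. Choose a term of order $k$, with interval $I$ and shift $\gamma$. Take a nonzero function of mean zero supported in a very short subinterval of $I+\gamma$. Its translates by the different shifts have disjoint supports, so $\mathcal N$ does not vanish on it. This is again a contradiction. ∎

**Example 3** (an exceptional horizon)

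Let $T=2$ and

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1,\qquad\dot x_4(t)=x_1(t-\alpha)+x_2(t-1),$$
$$\dot x_5(t)=x_4(t-1)+x_3(t-\alpha)-x_3(t-1).$$

The operator $S_2$ is injective. Indeed, let $x=0$ on $[-1,0]$, and put $\varphi(t)=x_3(t-2)$ for $t\in[0,1]$. On $[-2,-1]$ we have $x_4(t)=x_3(t-\alpha)$. The last equation on $(-1,0)$ therefore reads $\mathcal R\varphi=0$. Since $\varphi(0)=0$, we get $x_3=x_1=0$. The fourth equation then gives $x_2=0$, and so $u=0$.

Now take $\psi\in\mathcal D$, extended by zero. On $(-2,0)$ put

$$u_1(t)=\psi'''(t+2),\qquad u_2(t)=-\psi'''(t+3-\alpha).$$

Then $x_3(t)=\psi'(t+2)$. The function $x_4(t)$ equals $\psi'(t+2-\alpha)$ for $t<-1$ and vanishes afterwards. For $t\le0$,

$$x_5(t)=\psi(t+1-\alpha)+\psi(t+2-\alpha)-\psi(t+1).$$

Thus $S_2u=(0,0,0,0,\mathcal R\psi)$. By injectivity, the least control norm for this target is $\|u\|_2\asymp\|\psi'''\|_2$. By Lemma 5.1, no finite norm is proper for $T=2$.

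**Example 4** (a neutral system)

Let $T\ge2$ and

$$\dot x_1(t)=u(t),\qquad\dot x_2(t)=\dot x_2(t-1)+\dot x_1(t-\alpha)-u(t),$$

with $S_T$ and $|\cdot|_T$ defined as before. Integration gives

$$x_2(t)=\sum_{k\ge0}\big(x_1(t-k-\alpha)-x_1(t-k)\big).$$

If $\xi_1=0$, this means that $\xi_2=\mathcal R\varphi$, where $\varphi(t)=\sum_{k\in\mathbb Z}x_1(t+k)$.

For $\psi\in\mathcal D$, the control $\psi'(t+2)$ attains $(0,\mathcal R\psi)$. For any control attaining this target, $\varphi-\psi$ is constant, so $\|\psi'\|_2=\|\varphi'\|_{L^2(0,1)}\le C\|u\|_2$. Hence $|(0,\mathcal R\psi)|_T\asymp\|\psi'\|_2$. By Lemma 5.1, no finite norm is proper for any $T\ge2$.

## 6. CONCLUSIONS

For time-invariant retarded systems with point lags in the state, the penalty norm for a terminal function constraint can be computed from the coefficients. One factorization of the transfer matrix gives a norm equivalent to the least control norm for all horizons outside $(\ell_1,\ell_m)$. The same factorization describes the attainable subspace exactly for all horizons above $\ell_m$. The arithmetic nature of the lags is no obstacle to either result. Under spectral controllability and for $T>nh$, the estimates persist uniformly under Euler discretization, which gives a rigorous form to the effect seen in the experiments of [14].

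For horizons inside $(\ell_1,\ell_m)$, and for neutral systems, a finite proper norm may fail to exist. No criterion for its existence in those cases is given here, and time-varying coefficients and distributed lags have not been treated.
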